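# How many cliques does it take to hide a clique?

Claude

*Autonomous unpublished manuscript*

## Abstract

Feige and Grinberg showed that a clique of size $k=\sqrt n$ can be found in $G(n,\frac12)$ in polynomial time even if an adversary chooses its location after seeing the graph. We ask what happens if the adversary plants $r$ such cliques, which may overlap. We give a randomized algorithm that finds a maximum clique in time $n^{O(r^22^r)}$. Under the randomized exponential time hypothesis (rETH), time $n^{2^{(1-\eta)r}}$ does not suffice to find even one clique of size $k$. This holds for every fixed $\eta>0$, with $r$ ranging from a large constant to $\frac12\log_2 n$. Thus a bounded number of cliques cannot be hidden from polynomial time algorithms, whereas under rETH any number that tends to infinity can. Under the same hypothesis, polynomial time approximation schemes cease to exist at $r=(1+o(1))\log_2\log_2 n$. With $\delta\log n$ cliques, for any fixed $\delta>0$, a clique of size $\delta k$ cannot be found in polynomial time unless NP=RP.

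## 1 Introduction

In the planted clique problem one searches for a large clique that was added to a random graph. We study a version in which an adversary adds several cliques of the same size, and finding any one clique of that size counts as success. Each additional clique is an additional correct answer, so it is not obvious that the adversary benefits. It turns out that each additional clique essentially doubles the exponent of the running time, and that this is optimal under a standard worst case assumption. In particular, the problem becomes hard at edge probability $\frac12$ and clique size $\sqrt n$, where a single clique cannot be hidden.

### 1.1 Planting one clique

A clique of size $k\ge\varepsilon\sqrt n$ that is planted at random in $G(n,\frac12)$ can be found in polynomial time [AKS98, FK00]. Feige and Grinberg [FG20] introduced the model $AG(n,p,k)$, in which a computationally unbounded adversary first sees $G'\sim G(n,p)$ and then turns $k$ vertices of its choice into a clique. For $p=\frac12$ and $k\ge\varepsilon\sqrt n$ they find a maximum clique in polynomial time, using the theta function. They also prove NP-hardness, but for independent sets planted in sparse graphs, with $p=n^{\delta-1}$.

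### 1.2 Planting several cliques

In the model $AG_r(n,\frac12,k)$ the adversary sees $G'\sim G(n,\frac12)$ and chooses vertex sets $K_1,\dots,K_r$, each of size exactly $k$. The graph $G$ is obtained by adding all missing edges inside each $K_i$. The sets may overlap or coincide, so increasing $r$ never weakens the adversary. The case $r=1$ is the model of [FG20].

An algorithm receives $G$, $k$ and $r$, and may be randomized. Its guarantee must hold for all large $n$ and every strategy of the adversary, with probability taken over $G'$ and the algorithm's coins. As in [FG20], our algorithms aim at a maximum clique, whose size is denoted by $\omega(G)$, and our lower bounds apply to finding any clique of a stated size. Logarithms are in base 2, and *almost surely* means with probability tending to 1.

### 1.3 Our results

Below, $\varepsilon,\eta,\delta,\gamma\in(0,1)$ are arbitrary constants. In the lower bounds, $k=k(n)$ and $r=r(n)$ are computable in time polylogarithmic in $n$. The hypothesis rETH states that for some $c>0$, no bounded error randomized algorithm decides 3SAT on $\nu$ variables in time $2^{c\nu}$.

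**Theorem 1.1.** *For $k\ge\varepsilon\sqrt n$ and every $r\ge1$, there is a randomized algorithm that runs in time $n^{O(r^22^r)}$ and almost surely finds a maximum clique in $G\sim AG_r(n,\frac12,k)$. The implicit constant depends only on $\varepsilon$.*

**Theorem 1.2.** *Assume rETH. For every $\eta$ there is a constant $r_0$ with the following property. Suppose that for all large $n$ we have $\varepsilon\sqrt n\le k\le n/2$, $r_0\le r(n)\le\frac12\log n$ and $r(n+1)\le r(n)+1$. Then no algorithm running in time $n^{2^{(1-\eta)r}}$ finds a clique of size $k$ in $G\sim AG_r(n,\frac12,k)$ with probability at least $\gamma$.*

Thus, in this range and under rETH, the complexity of the problem is $n^{2^{(1+o(1))r}}$ as $r$ grows. Hiding a clique from approximation algorithms takes more cliques, and here there is a sharp threshold.

**Theorem 1.3.** *Let $k\ge\varepsilon\sqrt n$ and $G\sim AG_r(n,\frac12,k)$.*

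1. *If $r\le(1-\eta)\log\log n$, then for every $\delta$ there is a randomized polynomial time algorithm that almost surely finds a clique of size at least $(1-\delta)\omega(G)$.*
2. *Assume rETH. For every $\eta$ there is $\delta>0$ such that if $r\ge(1+\eta)\log\log n$ and $k=o(n)$, then no polynomial time algorithm finds a clique of size $(1-\delta)k$ with probability at least $\gamma$.*

**Theorem 1.4.** *Let $\varepsilon\sqrt n\le k=o(n)$. In each of the following cases, no polynomial time algorithm finds a clique of size $\delta k$ in $G\sim AG_r(n,\frac12,k)$ with probability at least $\gamma$.*

1. *$r\ge\delta\log n$, and NP$\ne$RP.*
2. *$r\ge c\log\log n$ for a sufficiently large constant $c=c(\delta)$, and rETH holds.*

The adversaries in Theorems 1.3 and 1.4 do not need to look at $G'$. The adversary in Theorem 1.2 does.

### 1.4 Related work

The closest work is [FG20]. From it, and from the earlier work of David and Feige [DF16] on planted colorings, we take the idea of letting the adversary locate a worst case instance inside the random graph, together with the second moment argument that justifies this.

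Several *randomly* planted cliques have been studied in the disjoint case [KVWX23] and in the overlapping case [GRS25]. Göbel, Ruff and Schiller [GRS25] recover polynomially many random overlapping cliques in polynomial time when $k\gg\sqrt{n\log n}$. Our results show how different the problem is when the overlaps are adversarial. In the semi-random model of Feige and Kilian [FK01, BKS23], the adversary can create many cliques, but cannot add edges across the cut around the original planted clique. In our model no cut is protected.

With no random graph present, a maximum clique in a union of $r$ cliques can be found in time $2^{2^r+O(r)}n^{O(1)}$ [NRS21]. Cygan, Pilipczuk and Pilipczuk [CPP16] prove a doubly exponential lower bound for a different task, that of finding a cover of the edges by $r$ cliques. The complement of a bounded degree graph on $m$ vertices is a union of $O(\log m)$ cliques [Alo86], so computing the clique number of such unions is hard. This does not imply our lower bounds, since we need each of the covering cliques to be a solution that is hard to find. Gottlob [Got12] showed that finding a maximum clique remains NP-hard when every edge lies in one, and we use his construction. We must in addition cover all edges with very few maximum cliques, namely $(1+\eta)\log m$ of them.

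Our algorithms use the guessing step of [AKS98] and the vertex cover reduction that goes back to Nemhauser and Trotter [NT75]. Shrinking a candidate set by guessing a few vertices of the solution is familiar from [KW82, GGR98].

## 2 Overview of the proofs

This section presents the main lemmas and explains how they fit together. The appendices contain the remaining proofs.

Let $U=K_1\cup\dots\cup K_r$ and $\ell=\lceil100\log n\rceil$. The *type* of a vertex $v$ is the set $\{i:v\in K_i\}$. Two vertices with intersecting types are adjacent in $G$. On pairs with disjoint types, $G$ agrees with $G'$.

**Lemma 2.1.** *Almost surely, for every vertex set $Y$ with $|Y|\ge\ell$, fewer than $\ell$ vertices outside $Y$ have at least $\frac23|Y|$ neighbors in $Y$ in $G'$. In particular, $G'$ contains no $K_{\ell,\ell}$ and no clique of size $2\ell$.*

*Proof.* Otherwise, by averaging, two disjoint sets of size $\ell$ have at least $\frac23\ell^2$ edges between them. By Hoeffding's inequality and a union bound, this has probability at most $n^{2\ell}\exp(-\ell^2/18)=o(1)$. ∎

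### 2.1 Finding cliques by sampling

We do not try to recover the sets $K_i$, which need not be determined by $G$. Instead, a spectral step finds a set in which a maximum clique has density $\Omega(1/r)$.

**Lemma 2.2.** *Fix $\varepsilon,\delta$, and let $k\ge\varepsilon\sqrt n$ and $r\le\log n$. In polynomial time one can compute a list of vertex sets for which the following holds almost surely, simultaneously for all plantings. For every maximum clique $C$ of $G$, some $W$ on the list satisfies $|W|\le10rk/\delta$ and $|C\setminus W|\le\delta k$.*

We then grow a clique while shrinking a set $B$ of candidates. Write $\omega_B=\omega(G[B])$. For $I\subseteq B$, let $D(I)$ be the set of vertices of $B$ that form a non-edge with some vertex of $I$. Call $B$ *reduced* if $|D(I)|\ge|I|$ for all $I\subseteq B$.

**Lemma 2.3.** *In polynomial time one can either verify that $B$ is reduced, or find a nonempty set $I$ that is contained in every maximum clique of $G[B]$.*

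The following lemma is the source of the factor $2^r$.

**Lemma 2.4.** *Suppose that $G'$ satisfies Lemma 2.1, that $B$ is reduced, and that $\omega_B\ge2^{r+2}\ell$. Then every maximum clique of $G[B]$ contains at least $\omega_B/4$ vertices that each have at least $\omega_B/(6\cdot2^r)$ non-neighbors in $B$.*

*Proof.* Partition the clique into at most $2^r$ classes according to type. The classes of size at least $\omega_B/2^{r+1}$ contain at least half of its vertices. Let $I$ be such a class, and let $Y=D(I)$. Then $Y$ is disjoint from $I$, and $|Y|\ge|I|\ge2\ell$.

Each vertex of $Y$ has a non-neighbor in $I$, so its type is disjoint from the common type of $I$. Hence $G$ and $G'$ agree between $I$ and $Y$. By Lemma 2.1, at least half of the vertices of $I$ have more than $|Y|/3\ge\omega_B/(6\cdot2^r)$ non-neighbors in $Y$. ∎

If $B$ is not reduced, Lemma 2.3 makes progress at no risk. Otherwise we pick a random vertex of $B$ and delete its non-neighbors. With probability $\Omega(1/r)$ this choice is correct and deletes an $\Omega(1/(r2^r))$ fraction of $B$. So $O(r2^r\log n)$ lucky choices give an exact solution, and $O(r2^r)$ give an approximate one. This accounts for both Theorem 1.1 and the threshold $\log\log n$. See Appendix A.

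### 2.2 Graphs that are covered by few maximum cliques

The lower bounds encode a formula as a graph that, if the formula is satisfiable, is a union of few maximum cliques. The reduction can write down this graph without knowing any of these cliques.

Call a 3CNF formula *bounded* if each variable occurs in at most $\Delta$ clauses, where $\Delta$ is an absolute constant fixed in Appendix C. An *$s$-clique* is a clique with $s$ vertices. A graph is the *union* of some cliques if each of its vertices and edges lies in one of them.

**Theorem 2.5.** *For every $0<\theta\le\frac16$ there are constants $r_1,c_1,c_2,\beta>0$ and a polynomial time algorithm with the following properties. It maps a bounded formula $\varphi$ with $N$ clauses to a graph $H$ on $m$ vertices and an integer $s$, where $N\le m\le c_2N$ and $m/3\le s\le m/2$.*

*(a) If every assignment violates at least $t\ge0$ clauses of $\varphi$, then $\omega(H)\le s-t/2$.*

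*If $\varphi$ is satisfiable, then also:*

*(b) There is a distribution on $s$-cliques of $H$ under which each vertex and each edge is contained in the clique with probability at least $\beta$.*

*(c) Suppose that the integers $r\ge r_1$ and $g\ge1$ satisfy*
$$4m\left(\frac{11\,m\,2^{-(1-\theta)r}}{g}\right)^{g}<1.\tag{1}$$
*Then there are $s$-cliques $C_1,\dots,C_r$ that cover all vertices, such that for each vertex $u$ there are at most $c_1g$ vertices $v$ for which no $C_i$ contains both $u$ and $v$.*

*(d) If $N$ is large enough, then $H$ is the union of at most $(1+4\theta)\log m$ $s$-cliques.*

Part (b) alone gives a cover by $O(\log m)$ cliques. The work is in bringing the leading constant down to $1+4\theta$. For this we arrange that every vertex lies in almost half of the $r$ cliques. Two unrelated vertices then have disjoint types only if their types are nearly complementary, which has probability about $2^{-r}$. See Appendix B.

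### 2.3 Proving the hardness results

For Theorems 1.3 and 1.4, the adversary uses its cliques to draw a blown up copy of $H$, or of a power of $H$, on top of $G'$.

Theorem 1.2 concerns values of $r$ as small as a constant. There $r$ cliques alone can draw only about $2^r$ distinguishable vertices, so the random graph has to help. We take $m\approx2^{(1-2\theta)r}\log n$. By Theorem 2.5(c), the pairs of $H$ that the cliques leave uncovered form a graph of maximum degree at most $\theta\log n$. The adversary finds a place in $G'$ where all these pairs already have the right status, and its cliques supply the remaining edges. Hence the instance encodes a formula of size about $2^{(1-2\theta)r}\log n$. See Appendix C.

## 3 Additional results

We record three consequences, all under rETH.

First, if $\varepsilon\sqrt n\le k\le n/2$ and $r(n)\to\infty$, however slowly, then a clique of size $k$ cannot be found in polynomial time. An algorithm for $r(n)$ cliques also handles every constant number of cliques, and for a large enough constant this contradicts Theorem 1.2.

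Second, for $k=\lceil\sqrt n\rceil$ and $r=\lfloor\frac12\log n\rfloor$, Theorem 1.2 rules out time $2^{n^{1/2-\eta}}$. So trying all sets of size $k$ is essentially optimal.

Third, Theorem 2.5(a) and (d), with $\theta\le\eta/4$, show that the running time of [NRS21] cannot be improved to $2^{2^{(1-\eta)r}}n^{O(1)}$. This holds even for graphs that are promised to be unions of $r$ maximum cliques.

We leave open whether Theorem 1.2 holds for an adversary that must choose its cliques before seeing $G'$, and whether Theorem 1.1 can be derandomized.

## References

[ADFS04] N. Alon, I. Dinur, E. Friedgut, B. Sudakov. Graph products, Fourier analysis and spectral techniques. *GAFA* 14, 2004.

[AKS98] N. Alon, M. Krivelevich, B. Sudakov. Finding a large hidden clique in a random graph. *Random Struct. Algorithms* 13, 1998.

[Alo86] N. Alon. Covering graphs by the minimum number of equivalence relations. *Combinatorica* 6, 1986.

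[BKS23] R.-D. Buhai, P. Kothari, D. Steurer. Algorithms approaching the threshold for semi-random planted clique. *STOC* 2023.

[CPP16] M. Cygan, M. Pilipczuk, M. Pilipczuk. Known algorithms for edge clique cover are probably optimal. *SIAM J. Comput.* 45, 2016.

[DF16] R. David, U. Feige. On the effect of randomness on planted 3-coloring models. *STOC* 2016.

[Din07] I. Dinur. The PCP theorem by gap amplification. *J. ACM* 54, 2007.

[DS05] I. Dinur, S. Safra. On the hardness of approximating minimum vertex cover. *Ann. of Math.* 162, 2005.

[EKR61] P. Erdős, C. Ko, R. Rado. Intersection theorems for systems of finite sets. *Quart. J. Math.* 12, 1961.

[FG20] U. Feige, V. Grinberg. How to hide a clique? arXiv:2004.12258, 2020.

[FK00] U. Feige, R. Krauthgamer. Finding and certifying a large hidden clique in a semirandom graph. *Random Struct. Algorithms* 16, 2000.

[FK01] U. Feige, J. Kilian. Heuristics for semirandom graph problems. *JCSS* 63, 2001.

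[Fra96] P. Frankl. An Erdős–Ko–Rado theorem for direct products. *European J. Combin.* 17, 1996.

[GGR98] O. Goldreich, S. Goldwasser, D. Ron. Property testing and its connection to learning and approximation. *J. ACM* 45, 1998.

[Got12] G. Gottlob. On minimal constraint networks. *Artificial Intelligence* 191–192, 2012.

[GRS25] A. Göbel, J. Ruff, L. Schiller. Robust algorithms for finding cliques in random intersection graphs via sum-of-squares. arXiv:2511.20376, 2025.

[IPZ01] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *JCSS* 63, 2001.

[KVWX23] P. Kothari, S. Vempala, A. Wein, J. Xu. Is planted coloring easier than planted clique? *COLT* 2023.

[KW82] D. Kleitman, K. Winston. On the number of graphs without 4-cycles. *Discrete Math.* 41, 1982.

[Lov79] L. Lovász. On the Shannon capacity of a graph. *IEEE Trans. Inform. Theory* 25, 1979.

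[NRS21] S. Nikoletseas, C. Raptopoulos, P. Spirakis. Maximum cliques in graphs with small intersection number and random intersection graphs. *Computer Science Review* 39, 2021.

[NT75] G. Nemhauser, L. Trotter. Vertex packings: structural properties and algorithms. *Math. Programming* 8, 1975.

[PY91] C. Papadimitriou, M. Yannakakis. Optimization, approximation, and complexity classes. *JCSS* 43, 1991.

[Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A The algorithms

### A.1 Proof of Lemma 2.2

The *sign matrix* of a graph has entries $1$ on edges, $-1$ on non-edges and $0$ on the diagonal. There is an absolute constant $c$ such that for all $d$ and $z>0$, the sign matrix of $G(d,\frac12)$ has norm at most $c(\sqrt d+z)$ with probability at least $1-4\exp(-z^2)$ [Ver18, Corollary 4.4.8]. Choose a constant integer $t$ with $c2^{(1-t)/2}\le\varepsilon\delta/10$, and put $\lambda=\delta k/5$.

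For a set $S$ of $t$ vertices, let $N'(S)$ be its common neighborhood in $G'$. By the Chernoff bound, almost surely $|N'(S)|\le2^{1-t}n$ for all $S$. Fix $S$ and a set $T$ of at most $rk$ vertices. Conditioned on the edges touching $S$, the subgraph of $G'$ induced on $(N'(S)\cup T)\setminus S$ is uniformly random.

There are at most $n^{t+2rk}$ pairs $(S,T)$. Take $z^2=(t+2rk+1)\ln n$. By a union bound, almost surely the sign matrices of all these subgraphs have norm at most
$$c\left(\sqrt{2^{1-t}n+rk}+z\right)\le\frac{\delta k}{10}+o(k)\le\lambda .$$
Assume that this holds.

For each set $S$ of $t$ vertices the algorithm does the following. Let $X$ be the common neighborhood of $S$ in $G$, and let $A=\sum_i\lambda_iu_iu_i^{\top}$ be the spectral decomposition of the sign matrix of $G[X]$. Define
$$M=\sum_i\max(\lambda_i-2\lambda,0)\,u_iu_i^{\top},\qquad W=\{v\in X:M_{vv}\ge\tfrac12\},$$
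and put $W$ on the list. (As usual we ignore numerical precision, which affects only constants.)

No edge is added at a vertex outside $U$, so $X\subseteq(N'(S)\cup U)\setminus S$. Hence $A=A'+R$, where $\|A'\|\le\lambda$, and $R$ has at most $rk^2$ nonzero entries, each equal to 2. List the eigenvalues $\lambda_i$ of $A$ and $\mu_i$ of $R$ in decreasing order. By Weyl's inequality, $\lambda_i\le\mu_i+\lambda$. Since $\max(\mu-\lambda,0)\le\mu^2/(4\lambda)$ for all real $\mu$,
$$\operatorname{tr}M\le\frac{\sum_i\mu_i^2}{4\lambda}\le\frac{rk^2}{\lambda}=\frac{5rk}{\delta}.$$
As $M$ is positive semidefinite, this gives $|W|\le10rk/\delta$. It also gives $|M_{uv}|<\frac12$ for all $u,v\in X\setminus W$.

Now $A\preceq M+2\lambda I$. Evaluating both quadratic forms at the indicator vector of a clique $Q\subseteq X\setminus W$, we get
$$|Q|(|Q|-1)\le\tfrac12|Q|^2+2\lambda|Q|,$$
so $|Q|\le4\lambda+2$. If $S\subseteq C$, then $C\setminus S\subseteq X$, and therefore $|C\setminus W|\le t+4\lambda+2\le\delta k$. ∎

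### A.2 Proof of Lemma 2.3

Call $I\subseteq B$ *deficient* if $|D(I)|<|I|$. Form the bipartite graph on two copies of $B$ whose edges are the non-edges of $G[B]$. By Hall's theorem, a set contains a deficient subset exactly when it cannot be matched into the other side. So we can test whether $B$ is reduced. If it is not, we find an inclusion-minimal deficient set $I$ by deleting vertices one at a time.

Let $I'=I\setminus D(I)$. Then $D(I')\subseteq D(I)\setminus I$, so $|D(I')|<|I|-|I\cap D(I)|=|I'|$. By minimality $I'=I$, which means that $I$ is a clique.

Let $C$ be a maximum clique of $G[B]$, and suppose that $J=C\cap I$ differs from $I$. By minimality $|D(J)|\ge|J|$. The set $D(J)\subseteq D(I)$ is disjoint from $C$, so
$$|C\cap D(I)|\le|D(I)|-|J|<|I|-|J|.$$
Then $(C\setminus D(I))\cup I$ is a clique larger than $C$, a contradiction. ∎

### A.3 Proofs of Theorem 1.1 and Theorem 1.3(1)

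Assume that the conclusions of Lemmas 2.1 and 2.2 hold. Both algorithms maintain a clique $Q$, initially empty, and a set $B$ of common neighbors of $Q$. A *step* consists of the following.

1. If $B$ is not reduced, let $I$ be the set from Lemma 2.3. Otherwise let $I=\{v\}$ for a uniformly random $v\in B$, and call the step *random*.
2. Add $I$ to $Q$, and delete $I\cup D(I)$ from $B$.

A random step is *good* if $v$ lies in a maximum clique of $G[B]$ and has at least $\omega_B/(6\cdot2^r)$ non-neighbors in $B$. Non-random steps and good steps preserve $|Q|+\omega_B$. By Lemma 2.4, when $\omega_B\ge2^{r+2}\ell$, a random step is good with probability at least $\omega_B/(4|B|)$.

*Proof of Theorem 1.1.* If $r>\log n$, exhaustive search is fast enough. Otherwise compute the list of Lemma 2.2 with $\delta=\frac12$, and consider the following trial.

1. Choose a random set $W$ from the list, and sample $\ell$ vertices of $W$ independently. (If $W$ is empty, stop.) Let $B$ consist of the sampled vertices and their common neighbors in $G$.
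2. Perform steps as long as $|B|>2^{r+3}r\ell$.
3. Find a maximum clique of $G[B]$ by exhaustive search, and output its union with $Q$.

A trial takes time $n^{O(r2^r)}$.

Fix a maximum clique $C$. With probability $n^{-O(1)}$ we have $|W|\le20rk$ and $|W\cap C|\ge k/2$. Given this, the samples are distinct vertices of $C$ with probability at least $(80r)^{-\ell}$. In that case $C\subseteq B$. Moreover $|B\setminus U|<2\ell$, because by Lemma 2.1 fewer than $\ell$ further vertices outside $U$ are adjacent to all the samples.

It follows that throughout stage 2 at least half of $B$ lies in $U$, and so $\omega_B\ge|B|/(2r)\ge2^{r+2}\ell$. Each random step is therefore good with probability at least $1/(8r)$. A good step deletes at least a $1/(12r2^r)$ fraction of $B$, so stage 2 ends after at most $\lceil12r2^r\ln n\rceil$ good steps. Hence with probability at least
$$n^{-O(1)}\,(80r)^{-\ell}\,(8r)^{-\lceil12r2^r\ln n\rceil}\ge n^{-O(r^22^r)}$$
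stage 1 succeeds and all random steps are good, in which case the output is a maximum clique. Repeat the trial $n^{O(r^22^r)}$ times and return the largest clique found. ∎

*Proof of Theorem 1.3(1).* In one trial, choose a random set $W$ from the list of Lemma 2.2, set $B=W$, and perform steps until $B$ is empty. With probability $n^{-O(1)}$ we have $|W|\le10rk/\delta$ and $\omega(G[W])\ge\omega(G)-\delta k$. Assume this.

For large $n$ we have $\delta k\ge2^{r+2}\ell$. So while $\omega_B\ge\delta k$, a random step is good with probability at least $\delta^2/(40r)$, and a good step deletes at least $\delta k/(6\cdot2^r)$ vertices. There can be at most $60r2^r/\delta^2$ such good steps. Thus with probability $2^{-O(r^22^r)}$, all random steps are good until $\omega_B<\delta k$. At that time
$$|Q|\ge\omega(G[W])-\delta k\ge(1-2\delta)\,\omega(G).$$
Since $r^22^r=o(\log n)$, polynomially many trials suffice. Finally, replace $\delta$ by $\delta/2$. ∎

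## B Proof of Theorem 2.5

In this appendix implicit constants may depend on $\theta$. Let $h$ be the binary entropy function. Choose $b\ge4$ so large that $q=4^b$ satisfies
$$2^{h(4/q)}\left(\tfrac12+\tfrac1q\right)\le2^{-(1-\theta)}.\tag{2}$$

### B.1 Intersecting families

Let a finite set be partitioned into *blocks* of size $q$. Call a subset *balanced* if it has exactly $a=q/2-1$ elements in each block. A *star* is the family of all balanced sets that contain a given element, its *center*. The bound in the next lemma is a case of [Fra96]. We include the standard spectral proof (compare [ADFS04]) because we need the case of equality.

**Lemma B.1.** *A pairwise intersecting family of balanced sets contains at most an $a/q$ fraction of all balanced sets. Equality holds exactly for stars.*

*Proof.* The disjointness graph on balanced sets is a tensor power of the Kneser graph $K(q,a)$. The normalized eigenvalues of $K(q,a)$ are
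$$\rho_i=(-1)^i\binom{q-a-i}{a-i}\Big/\binom{q-a}{a},\qquad 0\le i\le a,$$
and the eigenspace of $\rho_0=1$ consists of the constants [Lov79]. Since $q>2a$, the absolute values strictly decrease with $i$. So the least eigenvalue of the tensor power is $\rho_1=-a/(q-a)$, and its eigenspace is spanned by functions that each depend on one block.

Hoffman's bound gives the fraction $-\rho_1/(1-\rho_1)=a/q$. In the case of equality, the indicator of the family is a constant plus an eigenvector for $\rho_1$. It is thus a sum of functions that each depend on one block. It takes only two values, so only one of these functions is nonconstant.

The family is therefore defined by a family of $\binom{q-1}{a-1}$ subsets of size $a$ of a single block. These subsets intersect pairwise, since disjoint ones could be extended to disjoint balanced sets. By the equality case of the Erdős–Ko–Rado theorem [EKR61], they have a common element. ∎

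### B.2 The construction

**Wide clauses.** This step is due to Gottlob [Got12]. Give every variable of $\varphi$ nine copies. For each clause, and each way of selecting five copies of each of its literals, form the disjunction of the selected literals. This is a *wide clause*, and the original clause is its *parent*. An assignment to the copies satisfies all wide clauses of a given parent if and only if the assignment obtained by majority votes satisfies the parent. A wide clause has at most 15 literals, and we name them by distinct strings in $\{0,1\}^b$.

**Links and views.** A *link* is a pair of distinct wide clauses whose parents share a variable. The parents may be equal. Each wide clause lies in at least one link and in $O(1)$ links.

A *view* of a link $L$ gives each $w\in L$ a literal $x_w$ of $w$ and a *mask* $y_w\in\{0,1\}^b$, such that the two literals are not complementary. The views of $L$ with the same pair of literals form a block of size $q$, and there are between 1 and 225 blocks. Two views are *compatible* if they give the same literal and mask to every wide clause that they share, and no two of their literals are complementary. In particular, two views of the same link are compatible only if they are equal.

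**The graph.** The vertices of $H$ are the pairs $(L,S)$, where $L$ is a link and $S$ is a balanced set of views of $L$. Distinct vertices $(L,S)$ and $(L',S')$ are adjacent if some view in $S$ is compatible with some view in $S'$. This resembles the biased long code construction of [DS05]. Each link contributes $O(1)$ vertices, so $N\le m=O(N)$. Put $s=(\frac12-\frac1q)m$.

A *solution* $x$ picks one literal from each wide clause, no two of them complementary. A solution exists if $\varphi$ is satisfiable. A solution $x$ and a choice $y$ of masks for all wide clauses determine one view of each link, and these views are pairwise compatible. Hence
$$C(x,y)=\{(L,S):S\text{ contains the view of }L\text{ determined by }x,y\}$$
is an $s$-clique.

### B.3 Proof of part (a)

Let $C$ be a clique of $H$. By Lemma B.1, $C$ contains at most a $\frac12-\frac1q$ fraction of the vertices of each link. So $|C|=s-d$ for some $d\ge0$, and on all but at most $d$ links $C$ is a star. Call these links *full*.

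Suppose that two full links share a wide clause $w$, and let $\sigma,\sigma'$ be the centers of their stars. We claim that $\sigma$ and $\sigma'$ give $w$ the same literal. Otherwise the names of the two literals differ in some bit $i$. Then one of the two functions $(y_w)_i$ and $(x_w)_i\oplus(y_w)_i$ takes different values on $\sigma$ and $\sigma'$. Call this function $f$.

In every block of either link, $f$ takes each value exactly $q/2$ times. So there are balanced sets $S\ni\sigma$ and $S'\ni\sigma'$ such that $f$ is constant on each. Both corresponding vertices belong to $C$. But compatible views have the same value of $f$, so these vertices are not adjacent. This proves the claim.

Call a wide clause *intact* if all links containing it are full. At most $2d$ wide clauses are not intact. By the claim, the centers pick a well defined literal from each intact wide clause. No two of these literals are complementary, since their wide clauses would form a full link whose center is not a view.

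Take an assignment to the copies that makes all these literals true. Its majority assignment satisfies every clause all of whose wide clauses are intact. So it violates at most $2d$ clauses, and $d\ge t/2$. ∎

### B.4 Proof of part (b)

Fix a satisfying assignment of $\varphi$, and make the following independent choices.

- For each variable, assign its nine copies uniformly among the 256 ways that have the correct majority.
- For each wide clause $w$, choose a uniform mask $y_w$ and a uniform ordering of its literals.

Every wide clause is satisfied. Let $x_w$ be the first true literal of $w$ in its ordering, and output $C(x,y)$.

Given an edge $\{(L,S),(L',S')\}$, fix compatible views in $S$ and $S'$. Given a vertex, fix one view in its set. In either case we have prescribed literals and masks for at most four wide clauses, and the literals are not complementary. At most four copies of any variable are constrained, and the other five can provide the correct majority. So with probability at least $\beta=256^{-4}\,15^{-4}\,2^{-4b}$, the prescribed literals are true and come first in their orderings, and the masks are as prescribed. The clique then contains the given edge or vertex. ∎

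Note that whether the clique contains a given edge depends only on the choices made for at most four wide clauses and for the variables of their parents.

### B.5 Proof of part (c)

Fix a solution $x$. We take $C_i=C(x,y^i)$, so we need to choose a sequence $Y_w=(y^1_w,\dots,y^r_w)$ of masks for every wide clause $w$. Let $\xi=1-1/q$.

Process the wide clauses in a fixed order. Call a value of $Y_w$ *admissible* if the following two conditions hold.

- Every mask occurs at least $\xi r2^{-b}$ times in $Y_w$.
- For every earlier $w'$ that forms a link with $w$, every pair of masks equals $(y^i_{w'},y^i_w)$ for at least $\xi^2r/q$ indices $i$.

Suppose that the earlier sequences are admissible and that $Y_w$ is uniform. The conditions then follow if each of $O(1)$ binomial variables, all of mean $\Omega(r)$, is at least $\xi$ times its mean. By the Chernoff bound, there is a constant $r_1$ such that for $r\ge r_1$ at least half of all values are admissible.

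Choose $Y_w$ uniformly among the admissible values. Given the past, each value has probability at most twice its uniform probability. Consequently:

$(*)$ An event that depends on $j$ of the sequences has probability at most $2^j$ times its probability under independent uniform sequences.

For a vertex $u=(L,S)$, let $\tau(u)=\{i:u\in C_i\}$. The set $S$ has $q/2-1$ views in the block selected by $x$, so admissibility guarantees that
$$|\tau(u)|\ge\left(\tfrac q2-1\right)\frac{\xi^2r}{q}\ge\left(\tfrac12-\tfrac2q\right)r.\tag{3}$$
In particular, all vertices are covered.

Fix vertices $u_0,\dots,u_g$ whose links are pairwise disjoint. Consider the event that all of them satisfy (3), and that $\tau(u_j)\cap\tau(u_0)=\emptyset$ for all $j\ge1$.

Under uniform sequences, the sets $\tau(u_j)$ are independent, and each contains every index independently with probability $\frac12-\frac1q$. So each takes any particular value with probability at most $(\frac12+\frac1q)^r$. On our event, $\tau(u_j)$ is obtained from the complement of $\tau(u_0)$ by deleting at most $4r/q$ indices. Given $\tau(u_0)$, this leaves at most $2^{h(4/q)r}$ possible values. By (2), the event has probability at most $2^{-(1-\theta)rg}$ under uniform sequences. By $(*)$, its actual probability is at most $4^{g+1}2^{-(1-\theta)rg}$.

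A union bound over $u_0$ and $\{u_1,\dots,u_g\}$ gives a total of at most
$$m\binom mg4^{g+1}2^{-(1-\theta)rg}\le4m\left(\frac{11\,m\,2^{-(1-\theta)r}}{g}\right)^g<1.$$
Fix sequences for which none of these events occurs.

Given $u$, greedily collect vertices $v$ with $\tau(v)\cap\tau(u)=\emptyset$, keeping their links disjoint from each other and from the link of $u$. Since (3) always holds, this stops after at most $g-1$ vertices. So the link of every $v$ with $\tau(v)\cap\tau(u)=\emptyset$ meets one of at most $g$ links. There are only $O(g)$ such vertices. ∎

### B.6 Proof of part (d)

Apply (c) with $r=\lceil(1+3\theta)\log m\rceil$ and $g=\lceil11/\theta\rceil$. Here $m2^{-(1-\theta)r}\le m^{-\theta}$, so the left side of (1) is at most $4m^{-10}<1$. The edges of $H$ that remain uncovered form a graph of maximum degree $O(1)$.

Draw $j$ independent cliques from the distribution of part (b). Each uncovered edge is missed by all of them with probability at most $(1-\beta)^j$. By the remark at the end of Section B.4, each of these events shares underlying random choices with only $O(1)$ of the others. By the Lovász local lemma, for a large enough constant $j$ some outcome covers all remaining edges. The total number of cliques is $r+O(1)\le(1+4\theta)\log m$. ∎

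## C Hardness

We use two known facts, which hold for a suitable absolute constant $\Delta$ in the definition of bounded formulas.

**Fact C.1** (sparsification [IPZ01], followed by splitting variables). *Under rETH there is $c_0>0$ such that no bounded error algorithm decides satisfiability of bounded formulas with $N$ clauses in time $2^{c_0N}$.*

**Fact C.2** ([Din07], with the degree reduction of [PY91]). *There are $\zeta>0$ and a polynomial time map from 3CNF formulas $\psi$ with $N_0$ clauses to bounded formulas $\varphi$ with $N$ clauses, where $N_0\le N\le N_0(\log N_0)^{O(1)}$, such that the following holds. If $\psi$ is satisfiable then so is $\varphi$. Otherwise every assignment violates at least $\zeta N$ clauses of $\varphi$.*

In each proof, ALG denotes an algorithm that contradicts the theorem. We stop ALG when it exceeds its time bound, and we check that its output is a clique. Since ALG succeeds against every deterministic strategy, it also succeeds against randomized ones.

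### C.1 Proof of Theorem 1.2

We may assume that $\eta\le\frac12$. Put $\theta=\eta/3$. Given a bounded formula $\varphi$ with $N$ clauses, where $N$ is large, construct $H$, $m$ and $s$ as in Theorem 2.5.

**Parameters.** Let $f(n)=2^{(1-2\theta)r(n)}\log n$. Among the values of $n$ for which the assumptions on $k$ and $r$ are in force, take the smallest with $f(n)\ge m$. Then $n\to\infty$ as $N\to\infty$. The assumptions on $r$ give
$$f(n)\le4f(n-1)<4m,\qquad m\le f(n)\le n^{1/2-\theta}\log n=o(k).\tag{4}$$

**The reduction.** Fix pairwise disjoint vertex sets: a set $Z$ of size $k-s$, and for each vertex $u$ of $H$ a set $V_u$ of size $d=\lfloor n/(2m)\rfloor$. A *placement* $\pi$ selects one vertex $\pi(u)\in V_u$ for each $u$.

1. Sample $G_0\sim G(n,\frac12)$ and a uniform placement $\pi$.
2. Replace the subgraph induced on the image of $\pi$ by the copy $\pi(H)$ of $H$. Make $Z$ a clique and join it to all vertices of this copy. Call the result $\widetilde G$.
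3. Run ALG on $\widetilde G$. Accept if it returns a clique with at least $s$ vertices in $\pi(H)$.

By Theorem 2.5(a), an unsatisfiable formula is never accepted. From now on assume that $\varphi$ is satisfiable.

**The uncovered pairs.** Let $g=\lfloor(\theta/c_1)\log n\rfloor$, so that $g\ge(\theta/2c_1)\log n$. If $r_0\ge r_1$ is large enough in terms of $\theta$, then
$$\frac{11\,m\,2^{-(1-\theta)r}}{g}\le\frac{22c_1}{\theta}\,2^{-\theta r}\le2^{-2c_1/\theta}.$$
So the left side of (1) is at most $4m/n<1$. Let $C_1,\dots,C_r$ be the cliques given by Theorem 2.5(c). Let $P$ be the set of pairs of vertices of $H$ that lie in no $C_i$. Viewed as a graph, $P$ has maximum degree at most $\theta\log n$.

**The adversary.** Say that a placement $\pi$ *fits* a graph $\Gamma$ if for every $uv\in P$, the pair $\pi(u)\pi(v)$ is an edge of $\Gamma$ exactly when $uv$ is an edge of $H$. Given $G'$, the adversary chooses $\pi$ uniformly among the placements that fit $G'$, or arbitrarily if there are none. It plants the sets $K_i=Z\cup\pi(C_i)$, each of size $k$.

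We show that the resulting graph is within total variation distance $o(1)$ of $\widetilde G$. Let $G_1$ be obtained from $G_0$ by overwriting only the pairs $\pi(P)$ according to $H$, where $\pi$ is the uniform placement of the reduction. The cliques $C_i$ cover all vertices of $H$ and all pairs outside $P$. So planting the sets $Z\cup\pi(C_i)$ in $G_1$ gives exactly $\widetilde G$. Moreover, conditioned on $G_1$, the placement $\pi$ is uniform among those that fit $G_1$. Hence $\widetilde G$ is distributed as the result of running the adversary on $G_1$, and it suffices to compare $G_1$ with $G(n,\frac12)$.

The likelihood ratio of $G_1$ with respect to $G(n,\frac12)$ is
$$\Lambda(\Gamma)=2^{|P|}\Pr_\pi[\pi\text{ fits }\Gamma].$$
For independent uniform placements $\pi,\pi'$, let $J=\{u:\pi(u)=\pi'(u)\}$. This set contains each vertex independently with probability $1/d$. The sets $V_u$ are disjoint, so the pairs constrained by both placements correspond to the pairs of $P$ inside $J$, and the two constraints on them agree. There are at most $\frac12|J|\theta\log n$ such pairs. Therefore, for $\Gamma\sim G(n,\frac12)$,
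$$\mathbb E\,\Lambda(\Gamma)^2\le\mathbb E\,n^{\theta|J|/2}\le\left(1+\frac{n^{\theta/2}}{d}\right)^m\le\exp\left(4m^2n^{\theta/2-1}\right)=1+o(1),$$
where the last step uses (4). Since $\mathbb E\Lambda=1$, we get $\mathbb E|\Lambda-1|=o(1)$, as required. So ALG finds a clique of size $k$ in $\widetilde G$ with probability at least $\gamma-o(1)$.

**Decoding.** Let $T$ consist of $Z$ and the vertices of $\pi(H)$. By (4), $|T|=(1+o(1))k$. All pairs with an endpoint outside $T$ have their status from $G_0$. By the Chernoff bound, almost surely every vertex outside $T$ has at most $2k/3$ neighbors in $T$. By Lemma 2.1, almost surely every clique has fewer than $2\ell$ vertices outside $T$.

As $2k/3+2\ell<k$, every clique of size $k$ then lies inside $T$. It has at least $k-|Z|=s$ vertices in $\pi(H)$. So the reduction accepts with probability at least $\gamma-o(1)$.

**Running time.** By (4), one run of ALG takes time at most
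$$n^{2^{(1-3\theta)r}}=2^{2^{-\theta r}f(n)}\le2^{4c_2N2^{-\theta r_0}}.$$
The rest of the reduction, including the search for $n$, takes time $n^{O(1)}$ with an absolute exponent, and obeys the same bound when $r_0$ is large. Choose $r_0$ also so that $4c_22^{-\theta r_0}<c_0/2$. Repeating the reduction $O(1/\gamma)$ times then contradicts Fact C.1. ∎

### C.2 Proofs of Theorem 1.3(2) and Theorem 1.4

**Lemma C.3.** *Let $F$ be a graph on $m'$ vertices, and let $s'\le m'$ be an integer with $m'/s'=O(1)$. Suppose that $m'\log n=o(k)$ and $k=o(n)$. In time polynomial in $n$ one can sample a graph $G_F$ with the following properties.*

1. *If $F$ is the union of at most $r$ $s'$-cliques, then $G_F$ is distributed as the output of an adversary in $AG_r(n,\frac12,k)$ that does not look at $G'$.*
2. *Almost surely $\omega(G_F)\le\left(\omega(F)/s'+o(1)\right)k$.*

*Proof.* Fix disjoint sets $V_u$ of size $t=\lfloor k/s'\rfloor$, one for each vertex $u$ of $F$, and a further set $Z$ of size $k-ts'<s'$. They have $O(k)$ vertices in total, so there is room for them. Sample $G'$. Add all edges inside each set $Z\cup V_u$, and all edges between $V_u$ and $V_v$ whenever $uv$ is an edge of $F$.

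If $F$ is the union of $s'$-cliques $C_i$, this is the same as planting the sets $Z\cup\bigcup_{u\in C_i}V_u$, each of size $k$. This proves the first property.

For the second, let $C$ be a clique of $G_F$. By Lemma 2.1, the vertices $u$ with $|C\cap V_u|\ge\ell$ form a clique of $F$, and $C$ has fewer than $2\ell$ vertices outside the fixed sets. So $|C|\le\omega(F)t+m'\ell+s'+2\ell$. ∎

Given a 3CNF formula $\psi$ with $N_0$ clauses, apply Fact C.2 and then Theorem 2.5. We obtain a graph $H$ with $m=N_0^{1+o(1)}$ vertices. If $\psi$ is unsatisfiable, then
$$\omega(H)\le s-\zeta N/2\le(1-\kappa)s,\qquad\text{where }\kappa=\zeta/(2c_2)>0.$$

In both proofs below we run ALG on $O(1/\gamma)$ independent samples of $G_F$, and accept if it finds a clique of the required size.

*Proof of Theorem 1.3(2).* Choose $\theta\le\frac16$ with $(1+4\theta)/(1-\theta)<1+\eta$, and let $\delta=\kappa/2$. Apply Lemma C.3 with $F=H$, $s'=s$ and $n=2^{\lceil N_0^{1-\theta}\rceil}$. Here $m$ is polylogarithmic in $n$, so the conditions of the lemma hold.

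If $\psi$ is satisfiable, then by Theorem 2.5(d) the graph $H$ is the union of at most
$$(1+4\theta)\log m\le(1+\eta)\log\log n\le r$$
$s$-cliques. So each run of ALG succeeds with probability at least $\gamma$. If $\psi$ is unsatisfiable, then almost surely $G_F$ has no clique of size $(1-\delta)k$. We have decided $\psi$ with bounded error in time $n^{O(1)}=2^{o(N_0)}$, contradicting Fact C.1. ∎

*Proof of Theorem 1.4.* Take $\theta=\frac16$, and choose a constant $j$ with $(1-\kappa)^j\le\delta/2$. Let $F$ be the graph on $j$-tuples of vertices of $H$ in which two distinct tuples are adjacent if in every coordinate they are equal or adjacent. Let $s'=s^j$, so that $m'/s'\le3^j$.

Each projection of a clique of $F$ is a clique of $H$. So if $\psi$ is unsatisfiable, then $\omega(F)\le\omega(H)^j\le\delta s'/2$. By Lemma C.3, almost surely $G_F$ then has no clique of size $\delta k$.

Suppose that $\psi$ is satisfiable. The product of $j$ independent cliques from Theorem 2.5(b) is an $s'$-clique of $F$. It contains any given vertex or edge of $F$ with probability at least $\beta^j$. There are at most $m^{2j}$ vertices and edges, so by a union bound some $\lceil3j\beta^{-j}\ln m\rceil$ such products cover all of them. Hence $F$ is the union of at most $c'\log N_0$ $s'$-cliques, where $c'$ depends only on $\delta$.

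For case 1, take $n=N_0^{c''}$, where the integer constant $c''\ge c'/\delta$ is large enough that $m^j\log n=o(\sqrt n)$. Then $c'\log N_0\le\delta\log n\le r$, and we decide 3SAT with bounded error in polynomial time. So NP $\subseteq$ BPP, which implies NP=RP.

For case 2, take $n=2^{\lceil\sqrt{N_0}\rceil}$ and $c=2c'$. Then $c'\log N_0\le c\log\log n\le r$, and we decide 3SAT with bounded error in time $2^{O(\sqrt{N_0})}$. This contradicts Fact C.1. ∎
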